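# A Margin Theorem without Relative Entropy Term for Entropy-Regularized Bayes Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider any prior over bounded concepts, and the posterior which minimizes the relative entropy plus a summed smooth convex margin loss of slope at most $\beta$. If the loss is strongly convex on $[0,\gamma]$, with $\gamma\ge128\beta$, then with high probability over $m$ i.i.d. examples the error of the Bayes classifier exceeds the fraction of training margins up to $\gamma$ by $O(\sqrt{\log m/m})$ at most. The constant depends on the loss and on $\gamma$, but not on the prior, and no relative entropy term appears. The statement is false for the ordinary Bayesian posterior. For a smoothed hinge loss we also obtain a PAC-Bayesian margin bound free of logarithmic factors.

## 1 The margin theorem

McAllester's PAC-Bayesian theorem, in the form given by Seeger [14], controls the Gibbs classifier of a posterior $Q$ at the price of the relative entropy $\mathrm D[Q\|P]$ from the prior. As Seeger points out, the Bayes classifier often predicts better, yet the theorem reaches it only in special cases and with a factor of two. We show that if the posterior is trained for the Bayes classifier, both the factor of two and the relative entropy can be removed. The price is that small training margins are counted as errors.

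Let $P$ be a prior on a concept space $\mathcal C$. Let $S=(\boldsymbol x_1,\dots,\boldsymbol x_m)$ be an i.i.d. sample from an arbitrary distribution $D$, and let $s(c,\boldsymbol x)\in[-1,1]$ be a jointly measurable score. The *margin* of a distribution $Q$ over concepts is
$$M_Q(\boldsymbol x)=\mathrm E_{c\sim Q}[s(c,\boldsymbol x)].$$
In binary classification, $\boldsymbol x=(x,t)$ and $s(c,\boldsymbol x)=t\,c(x)$, so the Bayes classifier $\operatorname{sgn}\mathrm E_{c\sim Q}[c(x)]$ can err only where $M_Q\le0$. McAllester's theorem concerns the mean of the margin. We need its distribution.

Fix a convex, continuously differentiable loss $\psi$ on $[-1,1]$ with $|\psi'|\le\beta$, where $\beta>0$. Write $\alpha=-\psi'$, a nonincreasing function. For a finite sample $T$, define
$$Q_T=\operatorname*{argmin}_Q\ \sum_{i\in T}\psi(M_Q(\boldsymbol x_i))+\mathrm D[Q\|P].\tag{1}$$
Samples are indexed families, so repeated examples count separately. The minimizer exists and is unique, because the relative entropy is strictly convex with weakly compact sublevel sets in $L^1(P)$.

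A linear $\psi$ gives the Bayesian posterior of a label noise model. Hinge-type losses give maximum entropy discrimination [8]. For binary concepts, $\psi(z)=\beta(1-z)^2/4$ is a multiple of the tandem loss of [12].

The true and empirical margin distributions are
$$F(u)=\Pr_{\boldsymbol x\sim D}\{M_{Q_S}(\boldsymbol x)\le u\},\qquad \hat F(u)=\frac1m\#\{i:M_{Q_S}(\boldsymbol x_i)\le u\}.$$

There are several known ways to compare $F(0)$ with $\hat F(\gamma)$.

- PAC-Bayesian margin bounds [9, 13] hold for all posteriors, and their gap vanishes only if $\mathrm D[Q\|P]/(\gamma^2m)$ does. The bounds without relative entropy in [5, section 6] require the posterior to be aligned with the prior.
- Removing one example from (1) changes margins by $O(\beta)$, so uniform stability applies [1, 2]. It leaves a gap of order at least $\beta/\gamma$. Accuracy $m^{-1/2}$ then requires $\gamma$ of order $\beta\sqrt m$.
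- Compression bounds [3] count all examples which influence the solution. For the logistic or tandem loss, this is typically the whole sample.
- Stability of the fitted training values yields training-conditional guarantees in conformal prediction [11], with failure probabilities polynomial in the stability parameter.

The following theorem reaches accuracy $m^{-1/2}$, up to a logarithm, with $\gamma$ of order $\beta$.

**Theorem 1** *Let $\psi$ be convex and continuously differentiable with $|\psi'|\le\beta$. Let $\gamma\ge128\beta$ and $[u,u+\gamma]\subset[-1,1]$. Suppose that for some $\kappa>0$,*
$$\psi'(z')-\psi'(z)\ge\kappa(z'-z)\quad\text{whenever } u\le z\le z'\le u+\gamma.$$
*For $\delta\in(0,1)$, put*
$$B=1+\frac{72\beta}{\kappa\gamma^2},\qquad q=\log\frac{e^2(m+1)^{3/2}}{\delta},\qquad \varepsilon=7\sqrt{\frac{Bq}m}+\frac{1100B^2q}m .$$
*Then for every prior $P$ and every data distribution $D$, the posterior $Q_S$ of (1) satisfies*
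$$\Pr_S\{F(u)>\hat F(u+\gamma)+\varepsilon\}\le\delta,\qquad \Pr_S\{\hat F(u)>F(u+\gamma)+\varepsilon\}\le\delta.\tag{2}$$

Nothing in $\varepsilon$ depends on the concept space or the prior, and $\mathrm D[Q_S\|P]$ may grow linearly with $m$. For the tandem loss, $B=1+144/\gamma^2$ at every level $u$. For the logistic loss $\psi(z)=\beta\gamma\log(1+e^{-z/\gamma})$ and $u=0$, we have $B\le1+432/\gamma$. We have not optimized the numerical constants.

The proof has two steps. The $k$-th moment of $F(u)$ is the probability that $k$ fresh examples all have margin at most $u$. By exchangeability, it can be bounded by counting subsets of a fixed sample of size $m+k$. Lemma 1 gives such a count, with weights. In the second step, we use the curvature of $\psi$ to make the coefficient of $\hat F$ equal to one.

Counting deleted subsets is a method from the theory of stable compression [3, 7]. We will bound the entropy of a random deleted set by revealing its coordinates, while the optimality conditions control the spread of the solutions. This device is not ours. We remember it from work of Hanneke and Kontorovich on the hard-margin support vector machine, subsequent to [7], for which we cannot give a checked reference. Here the spread is a mutual information. The main addition is the second-order weight $\lambda^2$ in lemma 1, which is what allows the complexity term to disappear.

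We need three elementary inequalities. First, let $\bar Q=(1-p)Q_0+pQ_1$, where $Q_0,Q_1$ have finite relative entropy from $P$. By Pinsker's inequality, for every $\boldsymbol x$,
$$\begin{aligned}&(1-p)\mathrm D[Q_0\|P]+p\,\mathrm D[Q_1\|P]-\mathrm D[\bar Q\|P]\\&\quad=(1-p)\mathrm D[Q_0\|\bar Q]+p\,\mathrm D[Q_1\|\bar Q]\ \ge\ \tfrac12p(1-p)\big(M_{Q_0}(\boldsymbol x)-M_{Q_1}(\boldsymbol x)\big)^2.\end{aligned}\tag{3}$$

Second, write $M_i=M_{Q_T}(\boldsymbol x_i)$. Moving from $Q_T$ towards any $Q$ cannot decrease the criterion (1). By convexity of the relative entropy, this gives
$$\mathrm D[Q\|P]-\mathrm D[Q_T\|P]\ \ge\ \sum_{i\in T}\alpha(M_i)\big(M_Q(\boldsymbol x_i)-M_i\big).\tag{4}$$
By the Gibbs variational principle, (4) implies that $dQ_T/dP$ is proportional to $\exp\sum_i\alpha(M_i)s(c,\boldsymbol x_i)$. In particular, this density is bounded.

Third, let $J\subset T$, and let $M_i'$ be the margins under $Q_{T\setminus J}$. Add (4) for $T$ with $Q=Q_{T\setminus J}$ to (4) for $T\setminus J$ with $Q=Q_T$. Since $\alpha$ is nonincreasing, we obtain
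$$\sum_{i\in T\setminus J}|\alpha(M_i')-\alpha(M_i)|\,|M_i'-M_i|\ \le\ \sum_{i\in J}\alpha(M_i)(M_i-M_i')\ \le\ 2\beta|J|.\tag{5}$$

Subtracting $u$ from all scores and shifting $\psi$ accordingly does not affect (3)–(5), so we take $u=0$ from now on. Put $\theta=\gamma/2$. For a sample $U$ and $J\subset U$, write
$$M_i^J=M_{Q_{U\setminus J}}(\boldsymbol x_i),\qquad \alpha_i^J=\alpha(M_i^J).$$
Call $J$ *wrong in $U$* if $M_i^J\le0$ for all $i\in J$. The empty set is always wrong. If $J$ is wrong in $U$ and $J_0\subset J$, then $J\setminus J_0$ is wrong in $U\setminus J_0$. The next lemma is deterministic and needs no curvature.

**Lemma 1** *Let $\theta\ge64\beta$ and $0<\lambda\le e^{-6}$. For every finite sample $U$ and every $I\subset U$,*
$$\sum_{\substack{J\subset I\\ J\text{ wrong in }U}}\lambda^{|J|}\exp\Big(-\sum_{i\in I\setminus J}\Big[4\sqrt\lambda\,\big(1-M_i^J/\theta\big)_++\lambda^2|\alpha_i^J|/\beta\Big]\Big)\le1.\tag{6}$$

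To prove this, we write the logarithm of the sum as a maximum over distributions of $J$. We then penalize the spread of the posteriors with a weight $r$ which grows from zero to infinity. Let $L=\log(1/\lambda)\ge6$ and $r_1=32L/\theta^2$, and define
$$G(r)=\max\Big\{\frac\theta2,\sqrt{\frac{8L}r}\Big\},\qquad \lambda_r=\lambda\exp\Big(\beta\int_0^{\min(r,r_1)}G(v)\,dv\Big),$$
$$f(r)=2e\sqrt\lambda\int_r^\infty G(v)e^{-vG(v)^2/4}\,dv .$$
The two expressions in $G$ agree at $r_1$, and $\int_0^{r_1}G=32L/\theta$. Since $\theta\ge64\beta$,
$$\lambda_r\le\sqrt\lambda,\qquad f(0)=2e\lambda^{5/2}\,\frac{32L+8}\theta\le\frac{\lambda^2}\beta\,e\sqrt\lambda\,\Big(L+\frac14\Big)\le\frac{\lambda^2}\beta.\tag{7}$$

A *state* is a triple $(U',I',\mu)$, where $I'\subset U'\subset U$ and $\mu$ is a distribution on the subsets of $I'$ which are wrong in $U'$. Within a state, $M_i^J$ and $\alpha_i^J$ refer to $Q_{U'\setminus J}$, and expectations are over $J\sim\mu$. Let $\mathrm H$ denote entropy, and put
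$$\bar Q=\mathrm E\,Q_{U'\setminus J},\qquad V=\mathrm E\,\mathrm D[Q_{U'\setminus J}\|P]-\mathrm D[\bar Q\|P]\ \ge0.$$
Thus $V$ is the mutual information between $J$ and a concept drawn from $Q_{U'\setminus J}$. The *value* of the state is
$$\Psi_r=\mathrm H[\mu]+\mathrm E|J|\,\log\lambda_r-rV-\mathrm E\sum_{i\in I'\setminus J}\Big[4\sqrt\lambda\,(1-M_i^J/\theta)_++f(r)|\alpha_i^J|\Big].$$

The states form a finite union of simplices, and $\Psi_r$ is jointly continuous in $r$ and $\mu$. So the maximal value $Z(r)$ is attained, and it is continuous on $[0,\infty)$. By the Gibbs variational principle and (7), the left side of (6) is at most $e^{Z(0)}$. It suffices to show that $Z$ is nondecreasing and that $\limsup_{r\to\infty}Z(r)\le0$.

Fix $r>0$ and a maximizing state. Let $p_i=\mu\{i\in J\}$. No $p_i$ equals one, since removing such an $i$ from $U'$, $I'$ and $J$ would increase the value by $-\log\lambda_r>0$. We can therefore define
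$$\bar M_i=\mathrm E[M_i^J\mid i\notin J],\qquad a_i=\mathrm E\big[|\alpha_i^J|\ \big|\ i\notin J\big]\le\beta,$$
and, if $p_i>0$, the gap $g_i=\bar M_i-\mathrm E[M_i^J\mid i\in J]$.

Suppose $p_i>0$. Conditioning on $i\notin J$ gives a state on $(U',I'\setminus\{i\})$. Conditioning on $i\in J$ and removing $i$ gives a state on $(U'\setminus\{i\},I'\setminus\{i\})$. Average the two with weights $1-p_i$ and $p_i$.

The entropy of $\mu$ exceeds the average entropy by the binary entropy of $p_i$, which is at most $p_i\log(e/p_i)$. By (3), $V$ exceeds its average by at least $p_i(1-p_i)g_i^2/2$. Neither new state has value above $Z(r)$. Dropping the nonnegative term with $f$ and applying Jensen's inequality to the positive part, we find
$$\frac r2\,p_i(1-p_i)g_i^2+4\sqrt\lambda\,(1-p_i)\big(1-\bar M_i/\theta\big)_+\ \le\ p_i\log\frac{e\lambda_r}{p_i}.\tag{8}$$

The left side is nonnegative, so $p_i\le e\sqrt\lambda<1/2$. The right side is at most $\lambda_r\le\sqrt\lambda$, so $\bar M_i\ge\theta/2$. Because $J$ is wrong, $g_i\ge\bar M_i$. Together with the first term of (8), this shows that whenever $p_i>0$,
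$$g_i\ge\theta/2,\qquad p_i\le e\sqrt\lambda\;e^{-rg_i^2/4}.\tag{9}$$
In particular, all $p_i$ tend to zero as $r\to\infty$. Now $Z(r)\le\mathrm H[\mu]$, which is at most the sum of the binary entropies of the $p_i$. Hence $\limsup_{r\to\infty} Z(r)\le0$.

Next, apply (4) with $T=U'\setminus J$ and $Q=\bar Q$, and average over $J$:
$$V\le\sum_{i\in U'}(1-p_i)\,\mathrm E\big[\alpha_i^J\,(M_i^J-\mathrm EM_i^J)\ \big|\ i\notin J\big].$$
Here $M_i^J-\mathrm EM_i^J=(M_i^J-\bar M_i)+p_ig_i$, where the last term is absent if $p_i=0$. The first part contributes the conditional covariance of $M_i^J$ and $\alpha(M_i^J)$. This is nonpositive, because $\alpha$ is nonincreasing. Therefore
$$V\le\sum_{i:\,p_i>0}p_ia_ig_i.\tag{10}$$

Keep the state fixed and write $G=G(r)$. The right derivative of its value with respect to $r$ is
$$-V+\sum_{i\in I'}\Big[\beta G\,p_i\,\mathrm I_{\{r<r_1\}}+2e\sqrt\lambda\,Ge^{-rG^2/4}(1-p_i)a_i\Big].\tag{11}$$
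We compare this sum with (10) term by term.

- If $g_i<G$, then (9) forces $r<r_1$, and $p_ia_ig_i\le\beta Gp_i$.
- If $g_i\ge G$, then (9) gives $p_ia_ig_i\le e\sqrt\lambda\,Ge^{-rG^2/4}a_i$. Here we used that $ge^{-rg^2/4}$ decreases for $g\ge G$, since $rG^2\ge8L\ge2$.

As $2(1-p_i)\ge1$, the derivative (11) is nonnegative. So the continuous function $Z$ has a nonnegative lower right derivative at every $r>0$, and it is nondecreasing. Thus $Z(0)\le0$, which proves lemma 1.

We turn to the second step. Fix $0<\lambda\le e^{-7}/B^2$, an integer $0\le k\le m$ and a sample $U$ of size $m+k$. Let $\tau=\gamma/6$ and $\theta_j=\theta+j\tau$, so that $\theta_0=\theta$ and $\theta_3=\gamma$.

Suppose that a deletion moves a margin across one of the intervals $[\theta_j,\theta_{j+1}]$, $j=0,1,2$. Then $\alpha$ changes by at least $\kappa\tau$, and the corresponding term on the left of (5) is at least $\kappa\tau^2$. Consequently, deleting $n$ examples moves at most
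$$\frac{2\beta n}{\kappa\tau^2}=(B-1)n$$
of the remaining margins across such an interval.

Let $N(T)$ be the number of examples in $T$ whose margin under $Q_T$ is strictly below $\gamma$. Let $A=\{i\in U:M_i^\emptyset<\theta_2\}$. By the previous paragraph, every $J$ of size $k$ satisfies
$$|A|\le N(U\setminus J)+Bk.\tag{12}$$

We count the wrong sets $J$ of size $k$ in three parts. First fix $J_0=J\cap A$, and define
$$A'=\{i\in U\setminus A:M_i^{J_0}<\theta_1\},\qquad I=U\setminus(A\cup A').$$
The margins in $A'$ have crossed $[\theta_1,\theta_2]$, so $|A'|\le Bk$. Next fix $J_1=J\cap A'$. The remaining part $J_2=J\cap I$ is wrong in $U\setminus(J_0\cup J_1)$.

Every $i\in I$ has $M_i^{J_0}\ge\theta_1$. If also $M_i^J<\theta$, then $\alpha$ changes by at least $\kappa\tau$, and the margin changes by at least $\theta-M_i^J$. So (5), applied to the deletion of $J_1\cup J_2$ from $U\setminus J_0$, gives
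$$\sum_{i\in I\setminus J_2}(1-M_i^J/\theta)_+\le\frac{2\beta(|J_1|+|J_2|)}{\kappa\tau\theta}\le\frac B3\,(|J_1|+|J_2|).$$

Apply lemma 1 to the sample $U\setminus(J_0\cup J_1)$ and the set $I$, with $2\lambda$ in place of $\lambda$. Our restriction on $\lambda$ ensures that $2\lambda\le e^{-6}$ and $4\sqrt{2\lambda}\,B/3\le\log2$. Hence
$$\sum_{J_2}\lambda^{|J_2|}\le2^{|J_1|}e^{4\lambda^2(m+k)}\le2^{|J_1|}e^{8\lambda^2m}.$$
Multiply by $\lambda^{|J_0|+|J_1|}$, and sum over $J_1\subset A'$ and then over $J_0\subset A$:
$$\lambda^k\,\#\{J\text{ wrong in }U:|J|=k\}\le(1+\lambda)^{|A|}(1+2\lambda)^{Bk}e^{8\lambda^2m}.$$
Combined with (12), this yields
$$\sum_{\substack{J\text{ wrong in }U\\|J|=k}}\lambda^ke^{-\lambda N(U\setminus J)}\le e^{3\lambda Bk+8\lambda^2m}.\tag{13}$$

Now draw $U$ i.i.d. from $D$. Given $U\setminus J=S$, a fixed index set $J$ of size $k$ is wrong with probability $F(0)^k$. There are $\binom{m+k}k\ge m^k/k!$ such sets. With $y=\lambda mF(0)$, the expectation of (13) therefore gives
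$$\mathrm E_S\Big[\frac{y^k}{k!}\,e^{-\lambda N(S)}\Big]\le e^{3\lambda Bk+8\lambda^2m}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\frac{y^k}{k!}\le\frac{m+1}\delta\,e^{\lambda N(S)+3\lambda Bk+8\lambda^2m}\qquad\text{for all }k=0,\dots,m.$$
Take $k=\lfloor y\rfloor\le\lambda m$. Stirling's bound gives $y^k/k!\ge e^{y-2}/\sqrt{m+1}$, and this also holds for $k=0$. Taking logarithms and dividing by $\lambda m$, we obtain
$$F(0)\le\frac{N(S)}m+11\lambda B+\frac q{\lambda m}.$$
The choice $\lambda=\min\{\sqrt{q/(11Bm)},\,e^{-7}/B^2\}$ gives $F(0)\le N(S)/m+\varepsilon$. This implies the first part of (2).

For the second part, replace $s$ by $-s$ and $\psi(z)$ by $\psi(-z)$, which leaves $Q_S$ unchanged. At the level $-u-\gamma$, the inequality just proved reads
$$\Pr_{\boldsymbol x}\{M_{Q_S}(\boldsymbol x)\ge u+\gamma\}\le1-\hat F(u)+\varepsilon .$$
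Taking complements finishes the proof of theorem 1.

Two examples show that both main assumptions are needed. The first concerns the margin. Let $D$ be uniform on $n\gg m^2$ points, and let the scores at these points be independent fair signs under $P$. Use the tandem loss with $\beta\le1$.

With high probability the sample has no repetitions. Unseen points then have margin zero. Every training margin equals the solution of $z=\tanh\alpha(z)$, which exceeds $\beta/4$. Thus $F(0)\ge1-m/n$, while $\hat F(\beta/4)=0$, so $\gamma$ cannot be of smaller order than $\beta$.

The second example shows that curvature is needed. Take $\psi(z)=-\beta z$ with $\beta\le1/256$ fixed, so that $Q_S$ is an ordinary Bayesian posterior. Let $P$ be uniform on $n$ concepts, let $\boldsymbol x$ be uniform on $\{-1,1\}^n$, and let $s(c,\boldsymbol x)$ be the $c$-th coordinate of $\boldsymbol x$. This is a version of the random energy model [4]. The total training scores $W_c$ are independent sums of $m$ fair signs, and $Q_S(c)\propto e^{\beta W_c}$.

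Put $\eta=\beta/100$ and $\rho=(1+\eta)/(1-\eta)$. Let $w$ be the largest possible total score not exceeding $\eta m$, and choose $n=\lfloor1/\Pr\{W_1\ge w\}\rfloor$. As $m\to\infty$, exactly one concept has $W_c\ge w$ with probability tending to $1/e$.

The ratios of consecutive binomial coefficients show that $n\Pr\{W_1=w\}\to1-1/\rho$, and that $\Pr\{W_1=w-2j\}\le\rho^j\Pr\{W_1=w\}$. Therefore
$$\mathrm E\sum_{c:\,W_c<w}e^{\beta(W_c-w)}\le(2\eta+o(1))\sum_{j\ge1}(\rho e^{-2\beta})^j\le0.011+o(1).$$
By Markov's inequality, for large $m$ there is probability at least $1/4$ that a single concept with $W_c\ge w$ carries posterior mass $0.9$ or more. On this event, $F(0)=1/2$ and
$$\hat F(1/2)\le\frac12-\frac\beta{200}+\frac1m,$$
although $\gamma=1/2\ge128\beta$. The gap does not vanish as $m$ grows. Since this posterior is $O(\beta)$-uniformly stable, theorem 1 cannot follow from uniform stability alone.

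### 1.1 Bayes classifiers

Return to binary classification, with discriminants $c(x)\in[-1,1]$, and count ties as errors. Then $F(0)$ is the error of
$$c_{Bayes}(x)=\operatorname{sgn}\mathrm E_{c\sim Q_S}[c(x)].$$
The voting classifier is covered by using the discriminants $\operatorname{sgn}c$ in (1).

Suppose that $128\beta\le\gamma\le1/2$ and that $\psi$ is $\kappa$-strongly convex on $[0,2\gamma]$. Theorem 1, applied at $u=0$ and $u=\gamma$, gives with probability at least $1-2\delta$
$$\operatorname{err}(c_{Bayes})\ \le\ \hat F(\gamma)+\varepsilon\ \le\ F(2\gamma)+2\varepsilon.$$
The middle expression is computed from the sample. It exceeds the true error at margin $2\gamma$ only by a vanishing amount, whatever the prior. In particular, the prior may mix over infinitely many hyperparameter values without changing $\varepsilon$.

When the error is small, lemma 1 gives a faster rate, at the cost of constant factors.

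**Theorem 2** *Let $\psi$ be convex and continuously differentiable with $|\psi'|\le\beta$, let $\gamma\ge128\beta$, and let $\delta\in(0,1)$. Write $M_i=M_{Q_S}(\boldsymbol x_i)$. For every $P$ and $D$, with probability at least $1-\delta$,*
$$\operatorname{err}(c_{Bayes})\le\frac1m\sum_{i=1}^m\Big[161\Big(1-\frac{2M_i}\gamma\Big)_++\frac{|\alpha(M_i)|}{200\beta}\Big]+\frac{807\log(2/\delta)}m.\tag{14}$$
*In particular, let $0<\gamma\le1/2$ and $\beta=\gamma/128$, and let $\psi$ be the smoothed hinge loss with $\alpha(z)=\beta\min\{1,(1-z/\gamma)_+\}$. Then, for an absolute constant $C$, with probability at least $1-\delta$,*
$$\operatorname{err}(c_{Bayes})\le C\inf_Q\Big\{\frac1m\sum_{i=1}^m\Big(1-\frac{M_Q(\boldsymbol x_i)}{2\gamma}\Big)_++\frac{\mathrm D[Q\|P]}{\gamma^2m}\Big\}+\frac{C\log(2/\delta)}m.\tag{15}$$

For the proof, use lemma 1 with $I=U$ and $\lambda=e^{-6}$. Put
$$\Phi=\sum_{i=1}^m\Big[4\sqrt\lambda\,(1-2M_i/\gamma)_++\lambda^2|\alpha(M_i)|/\beta\Big].$$
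With $y=\lambda mF(0)$, the exchangeability argument above gives $\mathrm E_S[e^{-\Phi}y^k/k!]\le1$ for every $k\ge0$. Multiplying by $2^{-k}$ and summing over $k$, we get $\mathrm E_S[e^{y/2-\Phi}]\le2$. Markov's inequality now yields (14).

For the smoothed hinge loss, $\alpha$ vanishes above $\gamma$ and is at least $\beta/2$ below $\gamma/2$. Hence, for all $z$,
$$\alpha(z)(2\gamma-z)\ge\frac{\beta\gamma}4\Big[\Big(1-\frac{2z}\gamma\Big)_++\frac{\alpha(z)}\beta\Big].$$
On the other hand, (4) and $0\le\alpha\le\beta$ show that for every $Q$,
$$\sum_i\alpha(M_i)(2\gamma-M_i)\le\mathrm D[Q\|P]+\beta\sum_i\big(2\gamma-M_Q(\boldsymbol x_i)\big)_+ .$$
Substituting these two inequalities into (14) proves (15), and with it theorem 2.

Take a uniform prior on a finite class $\mathcal C$, and suppose that some vote has margin at least $2\gamma$ on the sample. Then (15) gives the error bound
$$O\Big(\frac{\log|\mathcal C|}{\gamma^2m}+\frac{\log(2/\delta)}m\Big).$$
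Bounds which hold for all large-margin votes need an additional logarithmic factor [6]. Rates without this factor are known for other procedures, such as majorities of boosting runs on subsamples [10]. By theorem 2, the single convex program (1) attains such a rate for every prior, and the guarantee extends to samples which are not separable.
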